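\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}[section]

\newcommand{\PoA}{{\rm PoA}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\LARGE \bf On the Tightness of Stability-Margin Bounds\\ in Atomic Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selfish use of shared infrastructure can be far from efficient.
Recent work refines the price of anarchy (PoA) by the stability margin, which measures how strongly agents prefer their equilibrium actions to their actions in a system optimum.
Hill, Collins, and Brown bound the PoA of atomic congestion games at each margin by a linear program (LP), and ask whether a matching lower bound exists.
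We show that in general none does: with one convex cost function and no tolls, their bound can be arbitrarily large at a margin where the true PoA is arbitrarily close to $1$.
We then add one constraint to the LP and prove lower bounds for it, for positive, nondecreasing, convex costs.
Without tolls, the new bound is tight up to absolute constant factors in the PoA and the margin, for every cost class, population, and margin.
For affine costs with no tolls, constant tolls, or marginal-cost tolls, it is exact.
Finally, we find the tradeoff in closed form for untolled BPR costs, in the limit of large capacities and still larger populations.
There it is two-sided: a positive margin rules out the worst equilibria, and it also rules out efficient ones.
\end{abstract}

\section{Introduction}

Roads and communication networks are shared by agents who pursue their own interests.
The resulting loss is commonly measured by the \emph{price of anarchy} (PoA), which compares the costliest equilibrium with a system optimum.
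For atomic congestion games this quantity is well understood.
Smoothness arguments determine it without tolls~\cite{roughgarden2015}, and linear programs (LPs) that grew out of the primal-dual method~\cite{nadav,bilo} determine it under linear local tolls~\cite{chandan,paccagnan}.

The games that attain these bounds are degenerate.
Seaton and Brown~\cite{seaton} quantify this with the \emph{stability margin}, the normalized total amount that agents would lose by switching unilaterally to their optimal actions, and show that smoothness bounds improve as it grows.
Singh and Brown~\cite{singh} give an LP for the analogous tradeoff in resource allocation games.
Piliouras et al.~\cite{piliouras} show that the standard worst-case equilibria are dynamically unstable.

The work closest to ours is that of Hill, Collins, and Brown~\cite{hill}, whose LP bounds the PoA of tolled atomic congestion games with margin at least $S$.
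To our knowledge, it is the best published bound.
They suggest that their numerical bounds are tight, and leave a matching lower bound as an open problem.

The usual route to such a lower bound turns an LP solution into a game with an equilibrium and a cheap benchmark allocation.
For the ordinary PoA, and for approximate equilibria~\cite{cks}, the benchmark need not be optimal and the equilibrium need not be the worst one, since either failure only raises the ratio.
The stability margin, however, is measured between a true optimum and a true worst-case equilibrium.
We show that the first requirement changes the answer, and we construct games that meet both.
For positive, nondecreasing, convex costs, we prove the following:

\begin{enumerate}
\item Theorem~\ref{thm:gap} gives untolled classes for which the bound of~\cite{hill} is at least $1/\varepsilon$ while the PoA is at most $1+\varepsilon$.

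\item Theorem~\ref{thm:const} shows that one extra constraint repairs the LP for every untolled class, up to a factor $2$ in the PoA and a factor $240$ in the margin.

\item Theorem~\ref{thm:exact} shows that the new LP is exact for affine costs under a family of tolls that includes constant and marginal-cost tolls.
For any linear local toll, it is tight up to a loss in margin governed by the effect of a single agent on costs and tolls.

\item Theorem~\ref{thm:bpr} gives the limiting tradeoff for untolled Bureau of Public Roads (BPR) costs with large capacities and still larger populations.
In this limit, the bound of~\cite{hill} is loose at every positive margin, and a positive margin forces inefficiency.
\end{enumerate}

\section{Model}

We use the model of~\cite{hill}.
There are $n\ge2$ agents and a finite set $E$ of resources.
Agent $i\in[n]$ picks an action $a_i\in\mathcal{A}_i\subseteq2^E$, and the load $|a|_e$ is the number of agents that use $e$ in allocation $a$.
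Resource $e$ has cost $\ell_e=\sum_j\alpha_{e,j}b_j$ with $\alpha_{e,j}\ge0$.
The basis functions in $\BB=\{b_1,\dots,b_m\}$ are positive, nondecreasing, and convex on the positive integers.
The system cost $L(a)\coloneqq\sum_e|a|_e\ell_e(|a|_e)$ is assumed positive.

For a basis function $b$, let $c(k)\coloneqq kb(k)$, $c(0)\coloneqq0$, and
\[
\delta(k)\coloneqq b(k+1)-b(k),\qquad g(k)\coloneqq c(k)-c(k-1).
\]
Then $g(1)=b(1)$ and, for $k\ge1$,
\begin{equation}\label{eq:g}
g(k+1)=b(k)+(k+1)\delta(k)=b(k+1)+k\delta(k).
\end{equation}
Hence $g\ge b$, $g$ is nondecreasing, and $c$ is convex.
We attach the index $j$ to these functions when needed.

\subsection{Tolling Mechanisms and Nash Equilibria}

A linear local tolling mechanism assigns a toll function $\tau_j\ge0$ to each $b_j$.
With $f_j\coloneqq b_j+\tau_j$, agent $i$ pays
\[
J_i(a)\coloneqq\sum_{e\in a_i}\sum_j\alpha_{e,j}f_j(|a|_e).
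\]
Marginal-cost tolls correspond to $f_j=g_j$.
An allocation is a (pure Nash) equilibrium if no agent can pay less by deviating alone.
A unilateral deviation changes the deviator's cost and the potential $\Phi(a)\coloneqq\sum_{e,j}\alpha_{e,j}\sum_{k=1}^{|a|_e}f_j(k)$ by the same amount, so equilibria exist~\cite{rosenthal}.

\subsection{Performance Metrics and Research Goal}

For a game $G$, let $N_G$ be the largest system cost of an equilibrium, let $O_G$ be the optimal system cost, and let
\begin{equation}\label{eq:M}
M_G\coloneqq\max_{a,o}\sum_{i\in[n]}\big(J_i(o_i,a_{-i})-J_i(a)\big)\ge0,
\end{equation}
where $a$ ranges over equilibria of cost $N_G$ and $o$ over optimal allocations.
We call $(N_G,O_G,M_G)$ the \emph{signature} of $G$.
The \emph{ratio} of $G$ is $N_G/O_G$, and its \emph{stability margin} is $M_G/N_G$.
With $n$, $\BB$, and the tolls fixed, $\GG(S)$ denotes the class of games with margin at least $S\ge0$.
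When this class is nonempty, $\PoA(S)$ is the supremum of its ratios.

A \emph{type} is a tuple $t=(x,y,z,j)$, where $x,y,z$ are nonnegative integers with $1\le x+y+z\le n$ and $j\in[m]$.
It describes a resource used by $x$ agents in both $a$ and $o$, by $y$ agents only in $a$, and by $z$ agents only in $o$.
With $Y\coloneqq x+y$ and $Z\coloneqq x+z$, define
\begin{align*}
N_t&\coloneqq c_j(Y), & M_t&\coloneqq zf_j(Y+1)-yf_j(Y),\\
O_t&\coloneqq c_j(Z), & \Gamma_t&\coloneqq yg_j(Z+1)-zg_j(Z),
\end{align*}
where a term with coefficient zero is zero.
For weights $\theta\ge0$ on types, write $N(\theta)\coloneqq\sum_t\theta_tN_t$, and likewise for $O$, $M$, and $\Gamma$.
The bound of~\cite[Theorem 3.1]{hill} is $\PoA(S)\le1/p^\star(S)$, where
\begin{equation}\label{eq:p}
p^\star(S)\coloneqq\min_{\theta\ge0}\{O(\theta):N(\theta)=1,\ M(\theta)\ge S\}.
\end{equation}
The LP in~\cite{hill} also records which agents use a resource, and has one equilibrium constraint per agent.
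Its value is the same: summing over labelings gives a solution of~\eqref{eq:p}, and spreading $\theta_t$ evenly over labelings gives each agent slack $M(\theta)/n\ge0$.
Every feasible $\theta$ has $O(\theta)>0$, because $O_t=0$ implies $M_t<0$.

\begin{problem}\label{prob}
Decide whether $\PoA(S)=1/p^\star(S)$ whenever $\GG(S)\ne\emptyset$.
If not, find how far the bound can be improved.
\end{problem}

\section{Main Results}

We first state the new LP and the constructions used throughout.
We then answer the first part of Problem~\ref{prob} in the negative, and devote the remaining subsections to the second part.

\subsection{An Optimality Constraint Strengthens the LP}

At an optimum, no agent can lower the system cost by returning to its equilibrium action.
This is a discrete form of the classical first-order condition for optimal flows~\cite{beckmann}, and~\eqref{eq:p} does not enforce it.
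We therefore define
\begin{equation}\label{eq:q}
\begin{split}
q^\star(S)\coloneqq\min_{\theta\ge0}\{O(\theta):{}&N(\theta)=1,\ M(\theta)\ge S,\\
&\Gamma(\theta)\ge0\},
\end{split}
\end{equation}
with value $+\infty$ if infeasible.
This LP has three constraints and at most $m(n+1)^3$ variables, and $q^\star\ge p^\star$.

\begin{proposition}\label{prop:upper}
If $q^\star(S)>1$, then $\GG(S)$ is empty.
If $\GG(S)$ is nonempty, then $\PoA(S)\le1/q^\star(S)$.
\end{proposition}

\begin{proof}
Let $G\in\GG(S)$ and let $(a,o)$ attain~\eqref{eq:M}.
Let $\theta_{(x,y,z,j)}$ be the sum of $\alpha_{e,j}/N_G$ over the resources whose usage counts are $(x,y,z)$.
Summing resource by resource gives $N(\theta)=1$, $M(\theta)=M_G/N_G\ge S$, and
\[
N_G\,\Gamma(\theta)=\sum_{i\in[n]}\big(L(a_i,o_{-i})-L(o)\big)\ge0.
\]
Thus $q^\star(S)\le O(\theta)=O_G/N_G\le1$.
\end{proof}

Our lower bounds use two standard families of games.
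In all constructions, agents that are not mentioned have only the empty action.

The first is an atomic version of Pigou's example, which is extremal in nonatomic routing~\cite{roughgarden2003}.
Fix $b\in\BB$ and $1\le Z<Y\le n$.
In the game $\Pi(Y,Z)$, each of $Y$ agents chooses between one shared resource with cost $b$ and a private resource.
The cost of a private resource is $b$, scaled to equal $g(Z+1)$ at load one.

The second is a fully symmetric form of the worst-case games in~\cite{roughgarden2015,chandan}.
Fix $\theta\ge0$ with $N(\theta)>0$ and $M(\theta)\ge0$.
For each type $t$ with $\theta_t>0$, the game $G(\theta)$ has one resource for every triple $(I_x,I_y,I_z)$ of disjoint sets of agents of sizes $(x,y,z)$.
These resources have equal cost functions, which sum to $\theta_tb_j$.
Agent $i$ has two actions: $a_i$ consists of the resources with $i\in I_x\cup I_y$, and $o_i$ of those with $i\in I_x\cup I_z$.
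By symmetry, $L$ and $\Phi$ depend only on the number $k$ of agents that play $o_i$.
We denote their values by $L_k$ and $\Phi_k$.

\begin{lemma}\label{lem:blocks}
(a) The set of signatures is closed under addition and under multiplication by positive scalars.

(b) With no tolls, if $w\coloneqq g(Z+1)>b(Y)$, then $G=\Pi(Y,Z)$ has $N_G=c(Y)$, $O_G=c(Z)+(Y-Z)w$, and $M_G\ge(Y-Z)(w-b(Y))$.

(c) In $G(\theta)$, the allocation $a$ is an equilibrium, the sum in~\eqref{eq:M} at $(a,o)$ equals $M(\theta)$, and
\[
L_0=N(\theta),\quad L_n=O(\theta),\quad L_{n-1}-L_n=\Gamma(\theta)/n.
\]
\end{lemma}

\begin{proof}
(a) Scaling all coefficients scales the signature.
Given two games on disjoint resources, let each agent choose one action from each.
The worst-case equilibria and the optima of the new game are exactly the pairs of worst-case equilibria and the pairs of optima, so signatures add.

(b) The shared resource is strictly dominant, so the equilibrium is unique.
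With $k$ agents on it, the system cost is $c(k)+(Y-k)w$.
This is minimal at $k=Z$ because $g$ is nondecreasing.

(c) The totals over agents are computed as in Proposition~\ref{prop:upper}, and all agents contribute equally.
In particular, a deviation from $a$ costs the deviator $M(\theta)/n\ge0$.
\end{proof}

Applying (c) to an optimal solution of~\eqref{eq:p} at $S=0$ recovers the known fact~\cite{chandan} that some game $G_0$ has ratio $\PoA(0)=1/p^\star(0)$.

\subsection{The Known Bound Can Be Off by Any Factor}

\begin{theorem}\label{thm:gap}
For every $\varepsilon>0$ there are $n$, a basis $\BB=\{b\}$, and $S>0$ such that, with no tolls, $\GG(S)$ is nonempty and
\[
\PoA(S)\le1+\varepsilon,\qquad 1/p^\star(S)\ge1/\varepsilon.
\]
Moreover, $\PoA(s)\le(1+\varepsilon)S/s$ for all $0<s\le S$.
\end{theorem}

Since $\PoA(0)=1/p^\star(0)\ge1/\varepsilon$, this class contains very inefficient games.
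A margin of $S$ removes almost all of the inefficiency, and~\eqref{eq:p} does not detect this.
The last claim shows that the gap remains unbounded if the margin is relaxed by any fixed factor.

The proof has three steps.
We bound $p^\star$ from above, exhibit a game with margin at least $S$, and bound $q^\star$ from below.

\textit{Proof of Theorem~\ref{thm:gap}:}
Let $\beta\le1/2$ be the reciprocal of an integer, with $3\beta\le\varepsilon$ and $(1+5\beta)/(1-\beta)^3\le1+\varepsilon$.
Set $S\coloneqq\beta(1-\beta)^3$.
Choose a multiple $r$ of $1/\beta$ so large that
\[
H\coloneqq1+\sum_{l=1}^r\max\{\beta/r,\beta^2/l\}\ge1/\beta,
\]
and then choose $n$ with $rH\le\beta^2(n-r)$.
In particular, $r/n\le\beta^2$.
Let $b(k)=1$ for $k\le n-r$, let
\[
\delta(k)=\max\{\beta/r,\ \beta^2/(n-k)\}\quad\text{for }n-r\le k<n,
\]
and extend $b$ linearly beyond $n$.
Then $b$ is convex, $b(n)=H$, and $(n-k)\delta(k)\le\beta$ for all $k<n$.

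\textit{Step 1:}
In any untolled class, fix a basis function and $0\le Z\le n$.
Put weight $1/c(n)$ on $(x,y,z)=(Z,n-Z,0)$ and weight $(S+1-Z/n)/b(1)$ on $(0,0,1)$.
This gives $N(\theta)=1$ and $M(\theta)=S$, so
\begin{equation}\label{eq:pupper}
p^\star(S)\le S+1-Z/n+c(Z)/c(n).
\end{equation}
With $Z=n-r$, we get $p^\star(S)\le S+r/n+1/H\le3\beta\le\varepsilon$.

\textit{Step 2:}
Take $Z=n-r$ and $Y=n-\beta r$.
For $Z\le k<Y$ we have $\delta(k)=\beta/r$, so $b(Y)\le1+\beta$.
By~\eqref{eq:g}, $g(Z+1)-b(Y)\ge\beta(n-2r)/r>0$.
By Lemma~\ref{lem:blocks}(b), the margin of $\Pi(Y,Z)$ is at least
\[
\frac{(1-\beta)\beta(n-2r)}{n(1+\beta)}\ge\beta(1-\beta)^3=S.
\]

\textit{Step 3:}
Fix any type $t$.
Since $g\ge b\ge1$,
\begin{align*}
M_t&\le z-y+z\,(b(Y+1)-1),\\
\Gamma_t&\le y-z+y\,(g(Z+1)-1).
\end{align*}
The last term of the first line vanishes unless $Y\ge n-r$.
In that case $z\le r$, so the term is at most $rH\le\beta^2Y\le\beta^2(Z+y)$.
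The last term of the second line vanishes unless $Z\ge n-r$.
In that case $y\le n-Z\le r$, so by~\eqref{eq:g} the term is at most $rH+\beta Z\le(\beta+\beta^2)Z$.
Therefore
\begin{align*}
&(1+2\beta^2)M_t+\Gamma_t\\
&\quad\le2\beta^2(z-y)+2\beta^2(Z+y)+(\beta+\beta^2)Z\\
&\quad\le(\beta+5\beta^2)Z\le(\beta+5\beta^2)O_t.
\end{align*}
Summing against a feasible solution of~\eqref{eq:q} gives $q^\star(s)\ge s/(\beta+5\beta^2)$.
For $0<s\le S$, Proposition~\ref{prop:upper} now yields $\PoA(s)\le(\beta+5\beta^2)/s\le(1+\varepsilon)S/s$. \done

\subsection{Without Tolls, the New Bound Is Tight up to Constants}

The LP in~\eqref{eq:q} still ignores joint deviations from the optimum, and it ignores all other equilibria.
The next theorem shows that, without tolls, these omissions cost only constant factors.
It also identifies the parameter behind Theorem~\ref{thm:gap}:
\[
\Lambda\coloneqq\max_{j\in[m],\ 1\le k<n}\ \min\{k,n-k\}\,\frac{\delta_j(k)}{b_j(k)}.
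\]
This is the elasticity of the costs, discounted at loads where few agents remain to be added.

\begin{theorem}\label{thm:const}
Consider any $\BB$, $n\ge2$, and $S>0$, with no tolls.

(a) If $q^\star(S)\le1$, then for every $\varepsilon\in(0,1]$ the class $\GG(\varepsilon S/240)$ is nonempty and
\[
\PoA\Big(\frac{\varepsilon S}{240}\Big)\ge\frac{1}{(1+\varepsilon)\,q^\star(S)}.
\]

(b) If $\Lambda\le1$ and $S\le\Lambda/40$, then $\GG(S)$ is nonempty and, with $P_0\coloneqq\PoA(0)$,
\[
\frac12\min\Big\{P_0,\frac{\Lambda}{40S}\Big\}\le\PoA(S)\le\min\Big\{P_0,\frac{6\Lambda}{S}\Big\}.
\]
\end{theorem}

By Theorem~\ref{thm:gap}, part (a) is false for $p^\star$, whatever absolute constants are used.
We have not optimized the constants.

The proof uses three lemmas, all for games without tolls.
The first limits the margin when $\Lambda$ is small.
The other two supply games with large margins.

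\begin{lemma}\label{lem:dual}
If $\Lambda\le1$, then $M_t+\Gamma_t\le6\Lambda O_t$ for every type $t$.
Consequently, $S\le6\Lambda q^\star(S)$ whenever~\eqref{eq:q} is feasible.
\end{lemma}

\begin{proof}
We have
\[
M_t+\Gamma_t=z\big(b(Y+1)-g(Z)\big)+y\big(g(Z+1)-b(Y)\big).
\]
This is nonpositive if $y=0$ or $Z=0$.
Otherwise $1\le Z<n$.
Let $\mu\coloneqq\min\{Z,n-Z\}$, so that $Z\mu\,\delta(Z)\le\Lambda O_t$.
By~\eqref{eq:g} and $g\ge b$, the quantity $M_t+\Gamma_t$ is at most
\begin{equation}\label{eq:three}
z\big(b(Y+1)-b(Z)\big)+y\big(b(Z)-b(Y)\big)+y(Z+1)\delta(Z).
\end{equation}

Suppose $y\le z$.
Replacing the factor $z$ by $y$ does not decrease~\eqref{eq:three}, because $b(Y+1)\le b(Z)$ when $y<z$.
Also $y\le\mu$ and $\delta(Y)\le\delta(Z)$.
So~\eqref{eq:three} is at most $\mu(Z+2)\delta(Z)\le3\Lambda O_t$.

Suppose $u\coloneqq y-z\ge1$, and let $D\coloneqq b(Y)-b(Z)\ge u\,\delta(Z)$.
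Then~\eqref{eq:three} equals $z\delta(Y)-uD+y(Z+1)\delta(Z)$.
Since $z\le\min\{Y,n-Y\}$, we have $z\delta(Y)\le\Lambda b(Y)\le\Lambda b(Z)+D$.
So~\eqref{eq:three} is at most
\[
\Lambda b(Z)+\big[y(Z+1)-u(u-1)\big]\delta(Z).
\]
As $y\le n-Z$, the bracket is at most $2Z(n-Z)$.
As $y\le Z+u$, it is also at most $Z(Z+1)+u(Z+2-u)\le5Z^2$.
Thus it is at most $5Z\mu$, and the total is at most $6\Lambda O_t$.
\end{proof}

\begin{lemma}\label{lem:pigou}
If $\Lambda>0$, then some game $\Pi(Y,Z)$ has margin at least $\min\{\Lambda,1\}/40$.
\end{lemma}

\begin{proof}
Let $\omega\coloneqq\min\{\Lambda,1\}/4$, and fix the basis function that attains $\Lambda$.
Call a pair of positive integers $(k,l)$ \emph{admissible} if $k+l\le n$ and $l\le\lceil k/4\rceil$.
Call it \emph{steep} if, in addition, $l\delta(k)\ge\omega b(k)$.
The load $k$ that attains $\Lambda$ forms a steep pair with $l=\lceil\min\{k,n-k\}/4\rceil$.
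Let $(Z,l)$ be a steep pair with $l$ minimal.

If $l=1$, then by~\eqref{eq:g} and Lemma~\ref{lem:blocks}(b), $\Pi(Z+1,Z)$ has margin at least
\[
\frac{Z\delta(Z)}{(Z+1)(b(Z)+\delta(Z))}\ge\frac{\omega}{2(1+\omega)}\ge\frac{\omega}{10}.
\]

If $l\ge2$, then $Z+1\ge4l-2\ge3l$.
Let $h\coloneqq\lfloor l/2\rfloor\ge l/3$ and $Y\coloneqq Z+h\le\frac76(Z+1)$.
For $Z\le k<Y$, the pair $(k,h)$ is admissible, and by minimality it is not steep.
Hence $b(Y)\le(1+\omega/h)^hb(Z)\le e^\omega b(Z)$.
Since $\omega\le1/4$, we have $e^\omega\le\min\{1+3\omega/2,\ 4/3\}$.
By~\eqref{eq:g},
\[
\frac{g(Z+1)-b(Y)}{b(Z)}\ge\frac{(Z+1)\omega}{l}-\frac{3\omega}2\ge\frac{(Z+1)\omega}{2l}.
\]
So $\Pi(Y,Z)$ has margin at least $\frac{h\omega}{2l}\cdot\frac67\cdot\frac34\ge\omega/10$.
\end{proof}

In the next construction, we give agents many additional actions.
These force every worst-case equilibrium to lie close to the intended one, and they leave the optimal cost unchanged.

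\begin{lemma}\label{lem:single}
If a type $t$ has $y\ge z$ and $M_t>0$, then some game $G$ has $N_G\le N_t$, $O_G\le O_t$, and $M_G\ge M_t/2$.
\end{lemma}

\begin{proof}
The hypothesis says that $zb(Y+1)>yb(Y)$, so $z\ge1$.
In both games below, $x$ passive agents must use every resource, and $h\coloneqq y+z$ agents are active.

If $y=z$, take two resources with cost $b/2$, and let each active agent choose one of them.
The equilibria are exactly the balanced allocations, and these are optimal because $c$ is convex.
Comparing a balanced allocation with its mirror image gives $N_G=O_G=c(Y)$ and $M_G\ge M_t$.

If $y>z$, arrange $h$ blocks on a cycle, each with $Q$ resources of cost $b$.
For active agent $i\in[h]$, let $a_i$ be the union of blocks $i,\dots,i+y-1$, and let $o_i$ be its complement.
The agent may choose any set $F$ with
\begin{equation}\label{eq:cover}
z|F\cap a_i|+y|F\cap o_i|\ge yzQ.
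\end{equation}
All loads equal $Y$ under $a$ and $Z$ under $o$.
A deviation from $a$ to $F$ costs $b(Y)|F\cap a_i|+b(Y+1)|F\cap o_i|\ge yQb(Y)$, so $a$ is an equilibrium.
Every feasible $F$ has at least $zQ$ elements, so the average load is always at least $Z$.
As $c$ is convex and increasing, $o$ is optimal.

Let $a'$ be a worst-case equilibrium, and let $E^+$ and $E^-$ be the sets of resources with load above and below $Y$ under $a'$.
In what follows, ``bounded'' means bounded independently of $Q$.
Costs are positive, so each $a'_i$ is a minimal feasible set, and the left side of~\eqref{eq:cover} is below $yzQ+y$.
This gives $z(|a'_i|-yQ)\le y-|a'_i\cap o_i|$.
Summing over active agents,
\begin{equation}\label{eq:load}
z\sum_e(|a'|_e-Y)+\sum_{i\in[h]}|a'_i\cap o_i|\le hy.
\end{equation}

No active agent both uses $z$ resources of $E^+$ and omits $y$ resources of $E^-$.
Indeed, exchanging them would preserve~\eqref{eq:cover} and save at least $zb(Y+1)-yb(Y)>0$.
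On the other hand, for each pair in $E^+\times E^-$, some active agent uses the first resource and omits the second.
Counting pairs gives
\[
|E^+||E^-|\le h\big(z|E^-|+y|E^+|\big),
\]
so $\min\{|E^+|,|E^-|\}\le h^2$.
Now~\eqref{eq:load} gives $|E^+|\le hy+Y|E^-|$, and $L(a')\ge L(a)$ gives $g(Y)|E^-|\le c(n)|E^+|$.
Hence both sets have bounded size.

By~\eqref{eq:load}, each $|a'_i\cap o_i|$ is then bounded, and by~\eqref{eq:cover} so is each $|a_i\setminus a'_i|$.
Thus $a'$ and $a$ differ on a bounded number of resources.
For some $C$ independent of $Q$, it follows that $N_G\le hQN_t+C$, $O_G=hQO_t$, and $M_G\ge hQM_t-C$.
Scale the game by $3/(4hQ)$ and take $Q$ large.
\end{proof}

\textit{Proof of Theorem~\ref{thm:const}:}
(a) Let $\theta$ solve~\eqref{eq:q}, and write $q\coloneqq q^\star(S)\le1$.

\textit{Step 1:}
We find a game $G_1$ with
\begin{equation}\label{eq:G1}
N_{G_1}\le1,\qquad O_{G_1}\le q,\qquad M_{G_1}\ge S/240.
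\end{equation}
If $S\le6q\min\{\Lambda,1\}$, scale the game of Lemma~\ref{lem:pigou} so that $N_{G_1}=q$.
Then~\eqref{eq:G1} holds.

Otherwise, Lemma~\ref{lem:dual} forces $\Lambda>1$, so $S>6q$.
A type with $y<z$ has $M_t\le zb(Y+1)\le O_t$, so such types contribute at most $q$ to $M(\theta)$.
The types with $y\ge z$ and $M_t>0$ therefore contribute at least $5S/6$.
Adding their games from Lemma~\ref{lem:single} with weights $\theta_t$ gives~\eqref{eq:G1}.

\textit{Step 2:}
The game $G_0$ has ratio $1/p^\star(0)\ge1/q$.
Scale $G_1$ by $\varepsilon$ and, if necessary, add a multiple of $G_0$ to bring the worst equilibrium cost up to $1$.
By Lemma~\ref{lem:blocks}(a), the result has optimal cost at most $\varepsilon q+q$ and margin at least $\varepsilon S/240$.

(b) The upper bound follows from $\GG(S)\subseteq\GG(0)$, Lemma~\ref{lem:dual}, and Proposition~\ref{prop:upper}.
For the lower bound, scale the game of Lemma~\ref{lem:pigou} to equilibrium cost $40S/\Lambda\le1$, and bring this cost up to $1$ with $G_0$.
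The result has margin at least $S$ and optimal cost at most $40S/\Lambda+1/P_0$. \done

\subsection{Exact and Nearly Exact Bounds with Tolls}

We now allow tolls.
Let $\rho\coloneqq\min_jf_j(1)/b_j(1)$, and let $\eta\ge0$ be the least number such that
\[
\max\{f_j(k+1)-f_j(k),\ g_j(k+1)-g_j(k)\}\le\eta\,b_j(k)
\]
for all $j\in[m]$ and $1\le k<n$.
Thus $\eta$ measures the effect of one additional agent.

\begin{theorem}\label{thm:exact}
Consider any $n\ge2$, any linear local tolls, and any $S\ge0$ with $q^\star(S)\le1$.

(a) Suppose every $b_j$ is affine, and there is one $\gamma>0$ such that every $f_j-\gamma b_j$ is constant.
Then $\GG(S)$ is nonempty and $\PoA(S)=1/q^\star(S)$.

(b) For every $\BB$, the class $\GG(S')$ is nonempty and $\PoA(S')\ge1/q^\star(S)$, where
\[
S'\coloneqq\max\Big\{0,\ \frac{S-(1+\rho)\eta}{1+\eta}\Big\}.
\]
\end{theorem}

Part (a) covers no tolls and constant tolls ($\gamma=1$), as well as marginal-cost tolls ($\gamma=2$).
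With Proposition~\ref{prop:upper}, it determines both the attainable margins and the PoA at each of them.
Both parts follow from the shape of the sequence $L_k$.

\textit{Proof of Theorem~\ref{thm:exact}:}
Let $\theta$ solve~\eqref{eq:q}.

(a) In $G(\theta)$, each load is an affine function of the agents' binary choices.
So $L$ is a symmetric polynomial of degree at most two in these choices, and $L_k$ is a polynomial of degree at most two in $k$.
It follows that $(L_k-L_n)/(n-k)$ is affine in $k$.
By Lemma~\ref{lem:blocks}(c), it equals $(1-q^\star(S))/n\ge0$ at $k=0$ and $\Gamma(\theta)/n\ge0$ at $k=n-1$.
Hence $o$ is optimal.

If $L_k$ is convex, then $L_k\le\max\{L_0,L_n\}=L_0$, so $a$ is a worst-case equilibrium.
Otherwise $L_k$ is strictly concave.
By the hypothesis on $f_j$, the function $\Phi-\frac\gamma2L$ is linear in the loads, so $\Phi_k$ is strictly concave too.
For $0<k<n$, one of $\Phi_{k-1}$ and $\Phi_{k+1}$ is then below $\Phi_k$, and some agent can improve.
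Thus only $a$ and $o$ can be equilibria, and again $a$ is a worst-case one.
In both cases, $G(\theta)$ has margin at least $S$ and ratio $1/q^\star(S)$.
Proposition~\ref{prop:upper} gives equality.

(b) If $S'=0$, use $G_0$.
Otherwise, move the weight of each type $(x,y,z,j)$ to $(x+w,y-w,z-w,j)$, where $w\coloneqq\min\{y,z\}$.
This preserves $Y$ and $Z$.
It lowers $M_t$ by $w(f_j(Y+1)-f_j(Y))\le\eta N_t$, and it lowers $\Gamma_t$ by $w(g_j(Z+1)-g_j(Z))\le\eta O_t$.
Next, add weight $\eta/b_j(1)$ on $(0,1,0,j)$, where $j$ attains $\rho$.
The resulting $\theta'$ satisfies
\begin{align*}
N(\theta')&=1+\eta, & M(\theta')&\ge S-(1+\rho)\eta,\\
O(\theta')&=q^\star(S), & \Gamma(\theta')&\ge\eta-\eta q^\star(S)\ge0.
\end{align*}

Every type in the support of $\theta'$ has $yz=0$.
So on each resource of $G(\theta')$, all switches from $a_i$ to $o_i$ that affect the load move it in the same direction.
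Since $c_j$ is convex, $L$ is a supermodular function of the set of switching agents, and hence $L_k$ is convex.
As $L_{n-1}\ge L_n$, the sequence $L_k$ is nonincreasing.
Therefore $o$ is optimal, and the equilibrium $a$ is a costliest allocation.
The game has margin at least $S'$ and ratio $(1+\eta)/q^\star(S)$. \done

\subsection{On Roads of Large Capacity, Satisfaction Forces Inefficiency}

The example in Theorem~\ref{thm:gap} is specially built, but~\eqref{eq:p} is also loose for the standard costs of traffic assignment.
Fix an integer $d\ge1$ and let $\BB_K\coloneqq\{1,\ 1+(k/K)^d\}$.
This basis generates the BPR costs $\ell(k)=\ell_0(1+(k/K')^d)$ with capacity parameter $K'\ge K$.

Let $u_0\coloneqq(d+1)^{-1/d}$, and define
\begin{align*}
\pi(u)&\coloneqq u^{d+1}+(d+1)(1-u)u^d,\\
\sigma(u)&\coloneqq(1-u)\big((d+1)u^d-1\big),\\
\kappa(u)&\coloneqq\frac{(d+1)u-u^{1-d}}{d(d+1)(1-u)}.
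\end{align*}
On $[u_0,1)$, we have $\pi'(u)=d(d+1)u^{d-1}(1-u)>0$ and $\sigma'=(1-\kappa)\pi'$, and $\kappa$ increases from $0$ to $\infty$.
So $\sigma$ rises from $\sigma(u_0)=0$ to a maximum $S_d$, and then falls to $\sigma(1)=0$.
For $0<S<S_d$, let $u_-<u_+$ be the two solutions of $\sigma(u)=S$ in $(u_0,1)$.

\begin{theorem}\label{thm:bpr}
Consider $\BB_K$ with no tolls, and let $K\to\infty$ and $n/K\to\infty$.
If $S>S_d$, then $\GG(S)$ is eventually empty.
If $0<S<S_d$, then it is eventually nonempty, and
\[
\PoA(S)\to\frac1{\pi(u_-)},\qquad
\inf_{G\in\GG(S)}\frac{N_G}{O_G}\to\frac1{\pi(u_+)}>1,
\]
whereas $p^\star(S)\to\pi(u_0)+S<\pi(u_-)$.
\end{theorem}

By~\cite[Theorem 3.2]{hill}, the margin vanishes in the least efficient games.
In this limit it vanishes in the efficient games as well, and it is largest at an intermediate level of inefficiency.

\textit{Proof of Theorem~\ref{thm:bpr}:}

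\textit{Step 1:}
Fix $u\in[u_0,1)$, write $\bar\kappa\coloneqq\kappa(u)$, and let $\phi(v)\coloneqq\sigma(v)-(1-\bar\kappa)\pi(v)$ for $v\ge0$.
Then
\[
\phi'(v)=1-(d+1)v^d+\bar\kappa\pi'(v).
\]
This is nonnegative on $[0,u_0]$, equals $(\bar\kappa-\kappa(v))\pi'(v)$ on $(u_0,1)$, and is negative on $[1,\infty)$.
So $\phi$ is maximal at $u$.

Regard $b$ and $c$ as polynomials.
We claim that, for all $Y,Z\ge0$,
\begin{equation}\label{eq:fluid}
(Y-Z)\big(\bar\kappa c'(Z)-b(Y)\big)-(1-\bar\kappa)c(Z)\le\phi(u)c(Y).
\end{equation}
For $b=1$, the left side is $\phi(1)Y$.
For $b(k)=k^d$, it is $Y^{d+1}\phi(Z/Y)$ if $Y>0$, and $-(1+\bar\kappa d)Z^{d+1}$ if $Y=0$.
So~\eqref{eq:fluid} holds in both cases, and by linearity it holds on $\BB_K$.

\textit{Step 2:}
Fix a type, and let $V\coloneqq\max\{Y,Z\}\ge1$.
We have $y,z\le V$ and $b'\le c''$, and $c''$ is nondecreasing.
Hence
\begin{align*}
M_t&\le(Z-Y)b(Y)+Vc''(V+1),\\
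\Gamma_t&\le(Y-Z)c'(Z)+2Vc''(V+1).
\end{align*}
Since $(V/K)^{d-1}\le1+(V/K)^d$, we also have $Vc''(V+1)\le C_d\,c(V)/K$, where $C_d\coloneqq d(d+1)2^{d-1}$.
With~\eqref{eq:fluid}, this gives
\begin{equation}\label{eq:tangent}
\begin{split}
M_t+\bar\kappa\Gamma_t\le{}&(1-\bar\kappa)O_t+\phi(u)N_t\\
&+(1+2\bar\kappa)C_d(N_t+O_t)/K.
\end{split}
\end{equation}

Sum~\eqref{eq:tangent} against the weights in the proof of Proposition~\ref{prop:upper}.
Along any sequence of games with $K\to\infty$, the pairs $(O_G/N_G,M_G/N_G)$ are then bounded, and every limit point $(p,s)$ satisfies $p\le1$ and
\[
0\le s\le\sigma(u)+(1-\kappa(u))(p-\pi(u))\quad\forall u\in[u_0,1).
\]
Taking $u=u_0$ gives $p\ge\pi(u_0)$, so $p=\pi(v)$ for some $v\in[u_0,1]$.
Taking $u=v$, or letting $u\to1$ if $v=1$, gives $s\le\sigma(v)$.
For games in $\GG(S)$, this is impossible if $S>S_d$, and it forces $v\in[u_-,u_+]$ if $0<S<S_d$.

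\textit{Step 3:}
Conversely, let $v\in(u_-,u_+)$, and consider $\Pi(n,\lfloor vn\rfloor)$ with $b(k)=1+(k/K)^d$.
Since $n/K\to\infty$, we have $g(\lfloor vn\rfloor+1)/b(n)\to(d+1)v^d>1$.
By Lemma~\ref{lem:blocks}(b), the ratio tends to $1/\pi(v)$, and the margin is at least $\sigma(v)-o(1)$, which eventually exceeds $S$.
Together with Step 2, this proves the first two limits.

Finally,~\eqref{eq:pupper} with $Z=\lfloor u_0n\rfloor$ gives $\limsup p^\star(S)\le\pi(u_0)+S$.
Here we use the identity $\pi(v)-\sigma(v)=1-v+v^{d+1}$.
At $u=u_0$, inequality~\eqref{eq:tangent} does not involve $\Gamma_t$, and it gives the matching bound on $\liminf p^\star(S)$.
The function $1-v+v^{d+1}$ is uniquely minimized on $[0,1]$ at $u_0$, so $\pi(u_-)-S>\pi(u_0)$. \done

\section{Numerical Illustration}

For $d=1$, Theorem~\ref{thm:bpr} gives $S_1=1/8$.
The largest and smallest limiting ratios are
\[
\frac{16}{16-\big(1\pm\sqrt{1-8S}\big)^2},
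\]
while the bound of~\cite{hill} tends to $4/(3+4S)$.
The following values are computed from these formulas.

\begin{center}
\begin{tabular}{c|ccc}
$S$ & bound of~\cite{hill} & largest ratio & smallest ratio\\\hline
$0.045$ & $1.258$ & $1.254$ & $1.003$\\
$0.080$ & $1.205$ & $1.190$ & $1.010$\\
$0.120$ & $1.149$ & $1.099$ & $1.042$\\
$0.200$ & $1.053$ & no game & no game
\end{tabular}
\end{center}

For the customary exponent $d=4$, the largest margin is $S_4\approx0.243$.
As $S$ increases to $S_4$, both limiting ratios approach about $1.17$, while the limiting bound of~\cite{hill} approaches about $1.41$.

\section{Conclusion}

The stability-margin LP of Hill, Collins, and Brown has no matching lower bound in general, because it does not require its benchmark to be optimal.
With one added constraint, it becomes tight up to absolute constants in the PoA and the margin for all untolled convex classes.
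It becomes exact for affine costs with no tolls, constant tolls, or marginal-cost tolls.
For untolled BPR costs in the large-capacity limit, the true tradeoff bounds inefficiency from both sides.

We have not determined the exact tradeoff for every class.
In particular, our counterexamples do not use the bases $\{1,k,\dots,k^d\}$ plotted in~\cite{hill}, and for these bases with $d\ge2$ and no tolls we prove tightness only up to the constants of Theorem~\ref{thm:const}.
For tolled classes outside Theorem~\ref{thm:exact}(a), our lower bound is close to the upper bound only when $(1+\rho)\eta$ is small.

\end{document}
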